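\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\I{\mathbf{I}}
\title{Outliers Cost as Much as High Confidence, up to a Logarithm:\\ Robust Inverse Norm Weighting for Normal Scale Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse norm weighting is the most efficient weighted spatial-sign method for high-dimensional location, but a few planted observations can decide its outcome. We study what can be retained when an adversary who sees the data replaces a small fraction $\varepsilon$ of the $n$ observations. For normal data with known covariance, in any dimension, we answer this for all testing and estimation problems about the mean at once. Up to constant factors in noise level and accuracy, a problem is solvable under contamination if it is solvable from clean data with error probability $e^{-C\{1+n\varepsilon^2\log(e/\varepsilon)\}}$, and only if it is solvable with error probability $e^{-(1+n\varepsilon^2)/2}$. Truncated inverse norm weights extend this to unknown individual scales with bounded median, when $p\ge n$ and the location has norm $O(p^{1/4})$. In this range we obtain the minimax detection rate at every sparsity level, up to the same logarithm. One maxsum test attains it without knowing the sparsity or the scatter matrix, provided the eigenvalues are bounded. For dense alternatives and normal data we remove the logarithm. The procedures are not computationally efficient.
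\end{abstract}

\section{Introduction}

Tests for a high-dimensional location parameter are usually of sum type, aimed at dense alternatives \cite{CQ}, or of max type, aimed at sparse ones \cite{CLX}. Spatial signs protect such tests against heavy tails \cite{WPL}. Feng, Liu and Ma \cite{FLM} showed that the best way to weight a spatial sign in a sum-type test is to divide it by the norm of the observation. Yan, Zhao and Feng \cite{YZF} reached the same weight for max-type tests and combined the two, aiming at a procedure that is both robust and efficient at all sparsity levels. See \cite{Feng} for a survey.

The inverse norm weight gains efficiency by trusting the observations closest to the origin, and this makes it fragile. Consider the self-normalized sum-type statistic $\sum_{i<j}g_{ij}/(\sum_{i<j}g_{ij}^2)^{1/2}$, where $g_{ij}=X_i^\top X_j/(\|X_i\|^2\|X_j\|^2)$. If $m\ge2$ observations are replaced by one vector that tends to zero, the statistic tends to $\binom m2^{1/2}$. At the 5\% level, two planted points force acceptance and three force rejection. We ask how much of the efficiency any procedure can keep when $k=\varepsilon n$ observations are arbitrary.

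For estimating the whole mean vector there is a general theory based on metric entropy \cite{CGR,PN,PeN}. It does not give the right rates for testing, which is often possible when estimation is not. Testing has been treated one problem at a time, for normal data with identity covariance. Diakonikolas, Kane and Stewart \cite{DKS} showed that contamination can raise the sample size needed against dense alternatives from $\sqrt p$ to $p$. Canonne, Hopkins, Li, Liu and Narayanan \cite{CHLLN} showed that separation $\rho$ needs $\sqrt p/\rho^2+p\varepsilon^2/\rho^4$ observations, up to polylogarithmic factors, and gave a polynomial-time test. George and Canonne \cite{GC} proved a lower bound of order $s\log(ep/s)$ for $s$-sparse alternatives at constant separation and contamination. Unknown unequal scales have been studied for estimation without an adversary \cite{CV,DKLP,HSS}.

In this paper we reduce all of these problems to the uncontaminated Gaussian sequence model. The clean sample mean cannot be recovered, since erasing $k$ points already leaves an error of order $\sqrt{kp}/n$. However, any one Lipschitz function of a clean mean can be recovered with error of order $\varepsilon\sqrt{\log(e/\varepsilon)}$ in every dimension (Theorem \ref{t:iid}). With known scatter and unknown scales, truncated inverse norm weights do the same for the inverse-variance weighted mean, if $p$ is large and the location is not too large (Theorem \ref{t:in}). Our main result follows: contamination has the same effect as requiring an error probability of about $e^{-n\varepsilon^2}$ (Theorem \ref{t:eq}). We then construct a robust maxsum test for unknown scatter with bounded eigenvalues (Theorem \ref{t:ms}). We show that, for $p\ge n$ and known scatter, the truncated weights are rate-optimal for every configuration of scales, up to logarithmic factors in $k$ (Theorem \ref{t:opt}). Finally we remove all logarithms from the statistical rate of \cite{CHLLN} (Theorem \ref{t:dense}).

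Several ingredients are known. That robustness implies high confidence is an application of the blowing-up lemma \cite{Mar}, used in a similar way in \cite{MDM}; the converse is the new direction. Searching for a stable subsample follows \cite{SCV}. Our increment bounds use an argument of Schechtman \cite{Sch}, and Gaussian smoothing is used as in \cite{CRK}. The clean sparse rates and the prior behind them come from \cite{Bar,CCT,LGS}.

The paper is organized as follows. Section 2 gives the general reduction. Section 3 treats sparse and dense alternatives. Section 4 concludes, and the Appendix contains the proofs.

{\it Notations}: $\|\cdot\|$ is the Euclidean or operator norm, $a\vee b=\max(a,b)$, and $\Phi$ is the standard normal distribution function. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the constants named in the statement concerned. The Gaussian width of $\mathcal C\subset\R^q$ is $w(\mathcal C)=\E\sup_{c\in\mathcal C}c^\top G$ with $G\sim N(0,\I_q)$. Throughout, $1\le k<n/2$, $\varepsilon=k/n$ and $\ell=\log(e/\varepsilon)$.

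\section{Lipschitz statistics under contamination}

The clean sample $X=(X_1,\dots,X_n)$ follows the model of \cite{YZF} with normal components,
\begin{equation}\label{model}
X_i=\theta+v_i\Gamma W_i,\qquad W_i\overset{\rm iid}{\sim}N(0,\I_p),\qquad \Sigma=\Gamma\Gamma^\top,\quad \mathrm{tr}(\Sigma)=p .
\end{equation}
The scales $v_i>0$ are fixed. Random scales independent of the $W_i$ are covered by conditioning, so multivariate $t$ and mixed normal laws are included. A known nonsingular $\Sigma$ is reduced to $\I_p$ by whitening.

We observe an arbitrary element $X'$ of $\mathcal B_k(X)$, the set of samples that differ from $X$ in at most $k$ positions. A test with rejection probability $\varphi(X')$ has \emph{robust size} $\E_0\sup_{\mathcal B_k(X)}\varphi$ and \emph{robust power} $\E_\theta\inf_{\mathcal B_k(X)}\varphi$. These suprema and infima are universally measurable.

The letter $A$ always denotes a subset of $\{1,\dots,n\}$ of size $n-2k$. If each statistic $T_A$ uses only the observations indexed by $A$, define
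\[
T^\sharp(X')=\min_{|B|=n-k}\ \max_{A\subset B}\ T_A(X').
\]
Some $B$ consists of unaltered observations, and every $B$ contains an unaltered $A$. Hence
\begin{equation}\label{sandwich}
\min_A T_A(X)\le T^\sharp(X')\le\max_A T_A(X)\qquad\text{for all }X'\in\mathcal B_k(X).
\end{equation}

\subsection{Identically distributed observations}

The first result does not need normality. Let $\bar X_A$ be the mean over $A$.

\begin{theorem}\label{t:iid}
Let $X_1,\dots,X_n$ be i.i.d.\ in $\R^p$, with $\E e^{\lambda\{f(X_1)-\E f(X_1)\}}\le e^{K^2\lambda^2/2}$ for all real $\lambda$ and all $1$-Lipschitz $f$. Let $Y$ be the mean of $X_1,\dots,X_{n-2k}$. Let $F$ be $1$-Lipschitz and $T_A=F(\bar X_A)$. With probability at least $1-2(2\varepsilon/e)^{2k}$,
\[
\sup_{X'\in\mathcal B_k(X)}|T^\sharp(X')-F(Y)|\le\frac{6K\varepsilon}{1-2\varepsilon}\sqrt{\log\frac e{2\varepsilon}} .
\]
\end{theorem}

\begin{remark}
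The hypothesis holds for $N(\theta,\Sigma)$ with $K^2=\|\Sigma\|$. Over the whole class of laws allowed, the order of the bound cannot be improved, even for $p=1$ and $F(y)=y$ \cite{LM}.
\end{remark}

\subsection{Truncated inverse norm weights}

Fix a truncation level $r>0$ and put $R_i=\|X_i\|/\sqrt p$. Define
\[
\hat\omega_i=(R_i\vee r)^{-2},\qquad \hat S_A=\sum_{i\in A}\hat\omega_i,\qquad \hat V_A=\sum_{i\in A}\hat\omega_i^2R_i^2,\qquad \hat\theta_A=\hat S_A^{-1}\sum_{i\in A}\hat\omega_iX_i .
\]
For $R_i\ge r$, the vector $\hat\omega_iX_i$ is $p$ times the inverse norm weighted spatial sign. The population quantities are
\[
\omega_i=(v_i\vee r)^{-2},\qquad S=S(r)=\sum_{i=1}^n\omega_i,\qquad N=N(r)=r^2S(r)\le n .
\]
Here $S$ is the information retained and $N$ is the effective number of observations that carry it. As $r$ grows, $S$ decreases from the oracle value $\sum_iv_i^{-2}$ and $N$ increases to $n$.

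Given a noise level $\sigma$, draw $W_0\sim N(0,\I_p)$ independently of $X$ and set
\begin{equation}\label{YA}
Y_A=\hat\theta_A+(\sigma^2-\hat V_A/\hat S_A^2)_+^{1/2}\,W_0 .
\end{equation}

\begin{theorem}\label{t:in}
For each $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. Suppose that $\Sigma=\I_p$, $N\ge Ck$, $p\ge C\log n$, $\sigma^2S\ge1+\eta$ and $\|\theta\|^2\le r^2\sqrt p$. Then there is a function $Y$ of $(X,W_0)$ with law $N(\theta,\sigma^2\I_p)$ such that, for each $1$-Lipschitz $F$ and $T_A=F(Y_A)$, with probability at least $1-\eta$,
\[
\sup_{X'\in\mathcal B_k(X)}|T^\sharp(X')-F(Y)|\le C\sigma\left(k\sqrt{\frac{\ell}{N}}+\sqrt{\frac np}+\frac{\|\theta\|^2}{r^2\sqrt p}\right).
\]
\end{theorem}

The statistic uses only $k,r,\sigma$ and $F$. When the term in parentheses is small, robustness costs almost nothing.

\begin{corollary}\label{c:free}
Let $\Sigma=\I_p$, and let the $v_i$ be i.i.d.\ from a fixed law with $\zeta=\E v_1^{-2}<\infty$. Suppose $n\to\infty$, $n/p\to0$ and $k=o(\sqrt{n/\log n})$. Fix any $\gamma>0$ and any sequence $h_n\to0$. Let $\beta_n(\theta)$ be the power function of an arbitrary test based on one observation from $N(\theta,(1+\gamma)\I_p/(n\zeta))$. Then there are tests $\varphi_n$ for which both $\E_\theta\sup_{\mathcal B_k(X)}\varphi_n$ and $\E_\theta\inf_{\mathcal B_k(X)}\varphi_n$ equal $\beta_n(\theta)+o(1)$, uniformly over $\|\theta\|^2\le h_n\sqrt p$.
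\end{corollary}

An oracle who has the clean data and knows the scales has information about $n\zeta$. Thus its sum-type, max-type and Cauchy combination tests, and all its other tests, can be matched with an arbitrarily small relative loss of information. Theorem \ref{t:opt}(ii) below shows that this fails once $k/\sqrt n\to\infty$.

\subsection{Robustness and confidence}

Let $\Theta\subset\R^p$, and let $g$ be any map from $\Theta$ to a separable metric space $(\mathcal T,d)$. The task is to estimate $g(\theta)$. Taking $\mathcal T=\{0,1\}$ gives every testing problem, with composite hypotheses allowed. Estimators may be randomized.

Let $Q(\sigma,\delta)$ be the infimum of all $\rho>0$ for which some estimator based on $Y\sim N(\theta,\sigma^2\I_p)$ satisfies $\P\{d(\hat g,g(\theta))>\rho\}\le\delta$ for every $\theta\in\Theta$. Let $Q^\sharp$ be the infimum of all $\rho>0$ for which some estimator based on $X'$ satisfies
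\[
\E\sup_{X'\in\mathcal B_k(X)}\P\{d(\hat g(X'),g(\theta))>\rho\mid X'\}\le1/8
\]
for every $\theta\in\Theta$ and all scales allowed by the following assumption. The inner probability refers to the randomization.

\begin{assumption}\label{a:eq}
$\Sigma=\I_p$, and one of the following holds.
\begin{itemize}
\item[(a)] All $v_i$ equal $1$, and $n,p,\Theta$ are arbitrary.
\item[(b)] The $v_i$ are unknown and at least $n/2$ of them are at most $1$. Moreover $p\ge n$, and $\|\theta\|^2\le\sqrt p$ on $\Theta$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t:eq}
There are universal constants $c,C>0$ such that, under Assumption \ref{a:eq} and for $\varepsilon\le c$,
\[
\frac13\,Q\!\left(\frac1{\sqrt n},\ e^{-(1+n\varepsilon^2)/2}\right)\ \le\ Q^\sharp\ \le\ 3\,Q\!\left(\frac3{\sqrt n},\ e^{-C(1+n\varepsilon^2\ell)}\right).
\]
\end{theorem}

No convexity, smoothness or entropy condition is placed on $\Theta$ or $g$. In these two settings, every bound in the Gaussian sequence model that tracks the error probability becomes a bound under contamination.

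\section{Robust maxsum test}

We now test $H_0:\theta=0$ against vectors with at most $s$ nonzero coordinates, where $1\le s\le p$. The rates involve
\[
\Psi_s(L)=s\log\left(1+\frac{\sqrt{pL}}s\right)+L .
\]

\subsection{Test procedure}

In this subsection $\Sigma$ is unknown.

\begin{assumption}\label{a:ms}
We have $p\ge n$, and for a known $M\ge1$, $\|\Sigma\|\le M$ and $\sum_i\omega_i^2v_i^2\ge S/M$.
\end{assumption}

The last condition holds if the scales above $r$ carry a fraction $1/M$ of $S$. For $j=0,1,\dots$ let
\[
F_j(y)=\Big\{\sum_{l=1}^p\big(|y_l|-\sqrt{8Mj}\big)_+^2\Big\}^{1/2}.
\]
This is the distance from $y$ to a cube, so it is convex, even and $1$-Lipschitz. It is the sum-type statistic for $j=0$, and for large $j$ it responds only to the largest coordinates. Draw independent uniform signs $\xi_i$ and define
\[
U_A=\hat V_A^{-1/2}\sum_{i\in A}\hat\omega_iX_i,\qquad U_A^\xi=\hat V_A^{-1/2}\sum_{i\in A}\xi_i\hat\omega_iX_i,\qquad
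D_A=\max_{j\ge0}\frac{F_j(U_A)-F_j(U_A^\xi)}{\{1+j+k^2\ell/(r^2\hat S_A)\}^{1/2}},
\]
with $D_A=0$ if $\hat V_A=0$. The sign-flipped term removes the centering, which depends on $\Sigma$.

\begin{theorem}\label{t:ms}
Let $\alpha\in(0,1)$. There are constants $C,q$ depending only on $(\alpha,M)$ such that the following holds under Assumption \ref{a:ms} when $N\ge Ck$. The test that rejects when $D^\sharp>q$ has robust size at most $\alpha$. For every $s$, it has robust power at least $1-\alpha$ at every $s$-sparse $\theta$ with
\[
\frac{C}{S}\,\Psi_s\!\left(1+\frac{k^2\ell}N\right)\le\|\theta\|^2\le r^2\sqrt p .
\]
\end{theorem}

\subsection{Optimality of the weights}

The choice of $r$ trades information against exposure to outliers. For $0<x\le n$ put
\begin{equation}\label{rho}
\rho_s^2(x)=\inf\left\{\frac{\Psi_s(1+x^2/N(r))}{S(r)}:\ r>0,\ N(r)\ge x\right\}.
\end{equation}

\begin{theorem}\label{t:opt}
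Let $\Sigma=\I_p$, and let $v_1,\dots,v_n$ be arbitrary.
\begin{itemize}
\item[(i)] For $\alpha\in(0,1)$ there is $C=C(\alpha)$ with the following property. Suppose $p\ge n$ and $x=Ck\sqrt\ell\le n$. Let $r$ attain \eqref{rho} within a factor $2$. Then a test based on \eqref{YA} with $\sigma^2=2/S(r)$ has robust size at most $\alpha$, and robust power at least $1-\alpha$ at all $s$-sparse $\theta$ with $C\rho_s^2(x)\le\|\theta\|^2\le r^2\sqrt p$.
\item[(ii)] Let $n,p$ be arbitrary, $0<\kappa\le1/2$, and
\[
\rho^2\le\kappa\max\left\{\rho_s^2\Big(\frac k{\log_2(4k)}\Big),\ \frac{\Psi_s(1+k^2/n)}{\sum_iv_i^{-2}}\right\}.
\]
Let $\pi$ be uniform on the vectors with $s$ nonzero coordinates, each equal to $\pm\rho/\sqrt s$. For every test, even one that knows the scales, the $\pi$-average of the robust power exceeds the size by at most $3\sqrt\kappa$.
\end{itemize}
\end{theorem}

\begin{remark}
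Suppose the scales are i.i.d.\ from a fixed law with $\E v_1^{-2}<\infty$, and $r$ is fixed. Then $S$, $N$, $\sum_i\omega_i^2v_i^2$ and $\sum_iv_i^{-2}$ are all of order $n$. In the range of Theorem \ref{t:ms}, the squared minimax detection radius therefore lies between constant multiples of $\Psi_s(1+n\varepsilon^2)/n$ and $\Psi_s(1+n\varepsilon^2\ell)/n$.
\end{remark}

\subsection{The sum-type problem without the logarithm}

For normal data and dense alternatives, the lower bound is the exact rate.

\begin{theorem}\label{t:dense}
Let $\Sigma=\I_p$, $v_i=1$ for all $i$, and $\alpha\in(0,1/4)$. Put
\[
\rho_*^2=\frac{\sqrt p}n+\varepsilon\sqrt{\frac pn}+\varepsilon^2 .
\]
There are $c,C>0$ depending only on $\alpha$ such that, for all $n,p$ and $\varepsilon\le c$, some test has robust size at most $\alpha$ and robust power at least $1-\alpha$ whenever $\|\theta\|^2\ge C\rho_*^2$. No test does so for all $\|\theta\|^2\ge c\rho_*^2$.
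\end{theorem}

\section{Conclusion}

In the models considered, tolerating $\varepsilon n$ adversarial observations is nearly the same requirement as having error probability $e^{-n\varepsilon^2}$ on clean data. The inverse norm weight remains the right weight once it is truncated and protected by a search over subsets.

Two limitations remain. We remove the factor $\log(e/\varepsilon)$ only in Theorem \ref{t:dense}, and we do not know whether it is needed in Theorem \ref{t:eq}. Also, the search over subsets takes time exponential in $k$. An efficient reduction for all problems is not to be expected, given the computational lower bounds for robust sparse problems \cite{DKS}. Efficient versions for particular statistics would be useful.

\section{Appendix}

\subsection{The lemmas to be used}

For a coefficient vector $c$, write $W(c)=\sum_ic_iW_i$.

\begin{lemma}\label{l:proc}
Let $F$ be $1$-Lipschitz, $\mathcal C$ a fixed set of unit vectors, and $c^*\in\mathcal C$. For a universal $C$,
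\[
\E\sup_{c\in\mathcal C}|F(W(c))-F(W(c^*))|\le Cw(\mathcal C).
\]
With probability at least $1-e^{-x}$, $\ \sup_{c\in\mathcal C}|F(W(c))-\E F(W_1)|\le Cw(\mathcal C)+1+\sqrt{2x}$.
\end{lemma}

For the next lemma put $h=\|\theta\|^2/(r^2\sqrt p)$, $\varrho=\sqrt{k/N}+p^{-1/2}$, and
\[
a=S^{-1/2}(\omega_iv_i)_{i\le n},\qquad a_A=S^{-1/2}(1_{\{i\in A\}}\hat\omega_iv_i)_{i\le n}.
\]
Note that $\|a\|\le1$ and $\max_ia_i\le N^{-1/2}$.

\begin{lemma}\label{l:w}
Let $\eta\in(0,1)$, $\|\Sigma\|\le M$, $h\le1$, $N\ge k$ and $p\ge C(\eta,M)\log n$. There is a fixed set $\mathcal K\subset\R^n$, star-shaped about $0$, with radius $\lesssim\varrho$ and $w(\mathcal K)\lesssim k\sqrt{\ell/N}+\sqrt{n/p}$, such that with probability at least $1-\eta$ the clean sample satisfies, for all $A$,
\[
\sum_i|1_{\{i\in A\}}\hat\omega_i-\omega_i|\lesssim\varrho S,\qquad a_A-a\in\mathcal K,\qquad \Big|\frac{\hat V_A}S-\|a_A\|^2\Big|\lesssim\frac{h+\varrho}{\sqrt p}.
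\]
\end{lemma}

\begin{lemma}\label{l:gap}
Let $\|\Sigma\|\le M$ and $f_j(y)=\E F_j(y+\Gamma W_1)$. For $L\ge1$ let $j$ be the smallest nonnegative integer with $\sqrt{pL}\,e^{-j}\le s$. For each $K$ there is $K'=K'(K,M)$ such that every $s$-sparse $y$ with $\|y\|^2\ge K'\Psi_s(L)$ satisfies $f_j(y)-f_j(0)\ge K\sqrt{L+j}$.
\end{lemma}

\begin{lemma}[Marton \cite{Mar}]\label{l:mar}
Let $P$ be a product probability measure on a product of $n$ Euclidean spaces.
\begin{itemize}
\item[(i)] Let $P'$ be another law, and write $\mathrm{KL}(P'\|P)=\sum_i\kappa_i$ by the chain rule, in any fixed order of the factors. There is a coupling of $P'$ and $P$ under which the $i$th components differ with probability at most $\sqrt{\kappa_i/2}$.
\item[(ii)] Sets $E,E'$ at Hamming distance at least $k$ satisfy $P(E)P(E')\le e^{-k^2/n}$.
\end{itemize}
\end{lemma}

We also use a consequence of the Neyman--Pearson lemma. If $\phi$ is measurable with values in $[0,1]$, then
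\begin{equation}\label{probit}
y\longmapsto\sigma\,\Phi^{-1}\{\E\phi(y+\sigma W_1)\}\quad\text{is $1$-Lipschitz, or identically $\pm\infty$.}
\end{equation}

\subsection{Proof of main lemmas}

\subsubsection{Proof of Lemma \ref{l:proc}}
For unit vectors $c,c'$, the vectors $c_\pm=(c\pm c')/2$ are orthogonal, so $W(c_+)$ and $W(c_-)$ are independent. Given $W(c_+)$, the difference $F(W(c))-F(W(c'))$ is an odd $2$-Lipschitz function of $W(c_-)\sim N(0,\|c_-\|^2\I_p)$. By Gaussian concentration it is centered and sub-Gaussian with variance proxy $\|c-c'\|^2$.

Talagrand's comparison theorem \cite[Section 8.6]{Ver} bounds the expected supremum of any centered process with such increments by $Cw(\mathcal C)$. Applying it with both signs gives the first claim. The supremum in the second claim has mean at most $Cw(\mathcal C)+1$, because $\mathrm{Var}\,F(W_1)\le1$. It is a $1$-Lipschitz function of $(W_i)_i$, so Gaussian concentration finishes the proof. \qed

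\subsubsection{Proof of Lemma \ref{l:w}}
The variables
\[
e_i=\omega_i(R_i^2-v_i^2)=\frac{\omega_i}p\left\{v_i^2(\|\Gamma W_i\|^2-p)+2v_i\theta^\top\Gamma W_i+\|\theta\|^2\right\}
\]
are independent, with $0\le\E e_i\le h/\sqrt p$ and $\mathrm{Var}\,e_i\le6M/p$. Bernstein's inequality gives $\P(|e_i|>1/2)\le4e^{-cp/M}$. Also $\sum_i\omega_i^2\le S^2/N$. By a union bound and the inequalities of Markov and Chebyshev, with probability at least $1-\eta$,
\[
\max_i|e_i|\le\frac12,\qquad\sum_i\omega_ie_i^2\lesssim\frac Sp,\qquad\Big|\sum_i\omega_ie_i\Big|\lesssim\frac{S(h+N^{-1/2})}{\sqrt p}.
\]
On this event $|\hat\omega_i-\omega_i|\le2\omega_i|e_i|$. Since $\sum_{i\notin A}\omega_i\le2kS/N$, the Cauchy--Schwarz inequality gives the first claim.

Next, $a_A-a$ is the sum of a $2k$-sparse vector with entries bounded by $N^{-1/2}$ and a vector of squared norm at most $4\sum_i\omega_ie_i^2/S\le C/p$. Let $\mathcal K$ be the set of all such sums. Its width is as stated, because the $2k$ largest absolute values among $n$ standard normals have expected sum $\lesssim k\sqrt\ell$.

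Finally,
\[
\hat V_A-S\|a_A\|^2=\sum_{i\in A}\frac{\hat\omega_i^2}{\omega_i}e_i=\sum_i\omega_ie_i-\sum_{i\notin A}\omega_ie_i+O\Big(\sum_i\omega_ie_i^2\Big).
\]
The middle sum is $\lesssim S\sqrt{k/(Np)}$ in absolute value by Cauchy--Schwarz. \qed

\subsubsection{Proof of Lemma \ref{l:gap}}
Let $b=\sqrt{8Mj}$, and let $Z$ be centered normal with variance at most $M$. Since $\P(|Z|>b+x)\le e^{-4j}\P(|Z|>x)$ for $x\ge0$, we have $f_j(0)^2\le Mpe^{-4j}$.

For $j\ge1$, Jensen's inequality gives
\[
\E(|x+Z|-b)_+^2-\E(|Z|-b)_+^2\ge(|x|-b)_+^2-M\ge x^2/2-9Mj .
\]
For $j=0$ the left side equals $x^2$. Sum over the support of $y$ and use $\mathrm{Var}\,F_j(y+\Gamma W_1)\le M$ to get
\[
f_j(y)^2-f_j(0)^2\ge\|y\|^2/2-9Mjs-M .
\]
With $t=\sqrt{L+j}$, it suffices that the right side be at least $2Ktf_j(0)+K^2t^2$.

If $j=0$, then $\sqrt{pL}\le s$, so $tf_0(0)\le\sqrt{MpL}\lesssim\Psi_s(L)$. If $j\ge1$, then $\sqrt{pL}>s$, so $js\lesssim\Psi_s(L)$ and $tf_j(0)\le\sqrt{MpL}\,e^{-j}\le\sqrt Ms$. In both cases $js+tf_j(0)+t^2\lesssim\Psi_s(L)$, which proves the lemma. \qed

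\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{t:iid}}
Let $m=n-2k$ and $A_0=\{1,\dots,m\}$. Fix $A$ and condition on the observations in $A\cap A_0$. Then $F(\bar X_A)$ and $F(Y)$ are independent and have the same law. Each is a function of at most $2k$ observations and is $(1/m)$-Lipschitz in each of them.

Applying the hypothesis to successive martingale differences shows that each has variance proxy $2kK^2/m^2$ about their common conditional mean. Therefore
\[
\P\{|F(\bar X_A)-F(Y)|>x\}\le2\exp\{-x^2m^2/(8kK^2)\}.
\]
There are at most $e^{\Lambda}$ sets $A$, where $\Lambda=2k\log\{e/(2\varepsilon)\}$. Take $x=4K\sqrt{k\Lambda}/m$, and apply a union bound and \eqref{sandwich}. \qed

\subsubsection{Proof of Theorem \ref{t:in}}
By \eqref{sandwich} it suffices to consider clean data. Work on the event of Lemma \ref{l:w}, applied with $\eta/3$, and on an event $\|W_0\|\lesssim\sqrt p$ of probability at least $1-\eta/3$. Put $\lambda=1/(\sigma\sqrt S)$ and $\lambda_A=\sqrt S/(\sigma\hat S_A)$. Then
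\[
\hat\theta_A=\theta+\sigma W(\lambda_Aa_A),\qquad\lambda^2\le1-\eta/2,\qquad|\lambda_A-\lambda|+\|\lambda_Aa_A-\lambda a\|\lesssim\varrho .
\]
If $C$ is large, then $\varrho$ is small, so $\|\lambda_Aa_A\|^2\le1-\eta/4$ and $\lambda_A\le2$.

Add nonnegative zeroth coordinates to obtain unit vectors $c^*=(b,\lambda a)$ and $c_A=(b_A,\lambda_Aa_A)$ in $\R^{n+1}$. Both $b$ and $b_A$ are at least $\sqrt\eta/2$, so $|b_A-b|\lesssim\varrho$. Set
\[
Y=\theta+\sigma W(c^*)=S^{-1}\sum_i\omega_iX_i+\sigma bW_0\sim N(\theta,\sigma^2\I_p).
\]
We have
\[
c_A-c^*=\big(b_A-b,\ (\lambda_A-\lambda)a+\lambda_A(a_A-a)\big).
\]
This lies in the sum of two fixed segments of length $\lesssim\varrho$ and the set $\{0\}\times2\mathcal K$. So $c^*$ and all $c_A$ belong to a fixed set of unit vectors of width $\lesssim\tau_0=k\sqrt{\ell/N}+\sqrt{n/p}$. By Lemma \ref{l:proc} and Markov's inequality, outside a further event of probability $\eta/3$,
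\[
\max_A|F(\theta+\sigma W(c_A))-F(Y)|\lesssim\sigma\tau_0 .
\]

Finally, $Y_A=\theta+\sigma W(c_A)+\sigma(\hat b_A-b_A)W_0$, where $\hat b_A=(1-\lambda_A^2\hat V_A/S)_+^{1/2}$. Lemma \ref{l:w} gives $|\hat b_A-b_A|\lesssim(h+\varrho)/\sqrt p$. The last term of $Y_A$ thus has norm $\lesssim\sigma(h+\varrho)$, and $\varrho\le\tau_0$. \qed

\subsubsection{Proof of Corollary \ref{c:free}}
Let $\phi_n$ be the given test. Split its noise variance into $\sigma^2=(1+\gamma/2)/(n\zeta)$ and $\sigma'^2=\gamma/(2n\zeta)$. The function $F(y)=\E\phi_n(y+\sigma'W_1)$ takes values in $[0,1]$ and is $(1/\sigma')$-Lipschitz. It satisfies $\E F(Y)=\beta_n(\theta)$ for $Y\sim N(\theta,\sigma^2\I_p)$.

By monotone convergence, fix $r$ with $(1+\gamma/2)\E(v_1\vee r)^{-2}>\zeta$. Then $\sigma^2S$ converges in probability to a limit above $1$, and $N/n$ to a positive limit. Apply Theorem \ref{t:in} conditionally on the scales, for each small fixed $\eta$. It gives $\sup_{X'}|T^\sharp(X')-F(Y)|\to0$ in probability, uniformly in $\theta$. Reject with probability $T^\sharp(X')$. \qed

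\subsubsection{Proof of Theorem \ref{t:eq}}
Fix a dense sequence $(z_m)$ in $\mathcal T$. For $\rho>0$, call $z$ a \emph{center} of a law on $\mathcal T$ if the closed ball of radius $2\rho$ about $z$ has mass above $1/2$. Call a law \emph{good} if the closed ball of radius $\rho$ about $g(\theta)$ has mass above $1/2$. For a good law, every point within $\rho$ of $g(\theta)$ is a center, and every center is within $3\rho$ of $g(\theta)$. The estimators below return $z_1$ when no point qualifies.

\emph{Upper bound.} In case (a) let $Y_A=\bar X_A$ and $\sigma^2=1/(n-2k)$. In case (b) use \eqref{YA} with $r=1$ and $\sigma^2=4/n$; here $N=S\ge n/2$. In both cases put $\sigma'^2=9/n-\sigma^2\ge5/n$. For small $c$, the proofs of Theorems \ref{t:iid} and \ref{t:in} show that for each $1$-Lipschitz $F$, with probability at least $15/16$,
\begin{equation}\label{stab}
\max_A|F(Y_A)-F(Y)|\le t\sigma',\qquad t=C_0(1+n\varepsilon^2\ell)^{1/2}.
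\end{equation}
Here $Y\sim N(\theta,\sigma^2\I_p)$, the $Y_A$ are computed from clean data, and $C_0$ is universal.

Choose $C$ so that $\delta=e^{-C(1+n\varepsilon^2\ell)}\le\Phi(-t)/16$. Suppose $\hat g$ has accuracy $\rho$ with error probability $\delta$ at noise level $3/\sqrt n$. Let $\nu_y$ be the law of $\hat g(y+\sigma'Z)$, where $Z\sim N(0,\I_p)$. Given $X'$, return the first $z_m$ for which there is a set $B$ of size $n-k$ such that $z_m$ is a center of $\nu_{Y_A(X')}$ for every $A\subset B$.

To analyze this estimator, put
\[
F(y)=\sigma'\Phi^{-1}\big(\nu_y\{z:d(z,g(\theta))>\rho\}\big).
\]
Then $\E\Phi(F(Y)/\sigma')\le\delta$, and $\nu_y$ is good whenever $F(y)<0$. If $F\equiv-\infty$, all $\nu_y$ are good. Otherwise $F$ is $1$-Lipschitz by \eqref{probit}, and Markov's inequality gives $\P\{F(Y)\ge-t\sigma'\}\le1/16$. Together with \eqref{stab}, this shows that with probability at least $7/8$ all the laws $\nu_{Y_A(X)}$ are good.

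On that event, fix $X'\in\mathcal B_k(X)$. Any $z_m$ within $\rho$ of $g(\theta)$ qualifies, by taking $B$ unaltered. Conversely, every $B$ contains an unaltered $A$, so any qualifying point is a center of a good law. The error is therefore at most $3\rho$.

\emph{Lower bound.} Both cases allow $v_i=1$ for all $i$, so take these scales. Let $\hat g$ have robust accuracy $\rho$. Let $E'$ be the set of samples $x$ for which the law of $\hat g(x)$ is not good, and let $E=\{x:\mathcal B_k(x)\cap E'=\emptyset\}$. Markov's inequality gives $\P(E)\ge3/4$. By Lemma \ref{l:mar}(ii),
\[
\P(E')\le\min\left\{\tfrac14,\ \tfrac43e^{-n\varepsilon^2}\right\}\le3^{-1/2}e^{-n\varepsilon^2/2}\le e^{-(1+n\varepsilon^2)/2}.
\]
Outside $E'$, the first $z_m$ that is a center of the law of $\hat g(X)$ given $X$ lies within $3\rho$ of $g(\theta)$. By sufficiency, $X$ can be simulated from its mean, which is $N(\theta,\I_p/n)$. \qed

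\subsubsection{Proof of Theorem \ref{t:ms}}
By \eqref{sandwich} it suffices to bound all $D_A$ on clean data. Constants depend on $(\alpha,M)$, and the events below are chosen to fail with total probability at most $\alpha$. Let $L=1+k^2\ell/N$ and $t_j=\sqrt{L+j}$. Taking $C$ large makes $\varrho$ as small as needed.

Since $\|a\|^2\ge1/M$, Lemma \ref{l:w} gives $\|a_A\|^2\ge1/(4M)$, $\hat V_A\gtrsim S$ and $S/2\le\hat S_A\le2S$. In particular, the denominator in $D_A$ is within a factor $\sqrt2$ of $t_j$. Write $c_A=a_A/\|a_A\|$, and let $\xi c$ denote the coordinatewise product. Then
\[
U_A=\mu_A\theta+\gamma_A\Gamma W(c_A),\qquad U^\xi_A=\mu_A^\xi\theta+\gamma_A\Gamma W(\xi c_A),
\]
where
\[
\mu_A=\frac{\hat S_A}{\hat V_A^{1/2}},\qquad\mu_A^\xi=\frac{\sum_{i\in A}\xi_i\hat\omega_i}{\hat V_A^{1/2}},\qquad\gamma_A^2=\frac{S\|a_A\|^2}{\hat V_A}=1+O(p^{-1/2}).
\]
As $p\ge n$, the matrix with columns $\Gamma W_i$ has norm $\lesssim\sqrt p$. Replacing $\gamma_A$ by $1$ therefore moves $U_A$ and $U_A^\xi$ by at most a constant $K$.

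Let $\mu=\sqrt S/2$. Since $\hat V_A\le\hat S_A$, we have $\mu_A\ge\mu$. Chebyshev's inequality gives $|\sum_i\xi_i\omega_i|\lesssim S/\sqrt N$. With Lemma \ref{l:w} this gives $|\mu_A^\xi|\lesssim\varrho\sqrt S$, so $|\mu_A^\xi|\le\mu/2$.

All $c_A$ lie in the set $\mathcal C$ of unit vectors $\lambda(a+z)$ with $0\le\lambda\le2\sqrt M$ and $z\in\mathcal K$. Its width is $\lesssim\sqrt L$. Apply Lemma \ref{l:proc} to $\mathcal C$ and, conditionally on $\xi$, to $\xi\mathcal C$, with $x$ equal to $j$ plus a constant. After enlarging $K$, a union bound gives
\begin{equation}\label{unif}
|F_j(y+\Gamma W(c))-f_j(y)|\le Kt_j\quad\text{for all }j\ge0,\ c\in\mathcal C\cup\xi\mathcal C,\ y\in\{0,\pm\mu\theta\}.
\end{equation}
Under $H_0$ every numerator in $D_A$ is at most $4Kt_j$, so $D_A<q:=6K$.

Under the alternative, Lemma \ref{l:gap} supplies $j$ with $\Delta=f_j(\mu\theta)-f_j(0)\ge26Kt_j$. By \eqref{unif}, the convex function $x\mapsto F_j(x\theta+\Gamma W(c_A))$ is larger at $\mu$ than at $0$. It is therefore increasing on $[\mu,\infty)$, and
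\[
F_j(U_A)\ge f_j(0)+\Delta-2Kt_j .
\]
Convexity between $0$ and $\pm\mu$, the evenness of $f_j$ and the bound $|\mu_A^\xi|\le\mu/2$ give
\[
F_j(U_A^\xi)\le f_j(0)+\Delta/2+2Kt_j .
\]
Hence $D_A\ge9K/\sqrt2>q$ for every $A$. \qed

\subsubsection{Proof of Theorem \ref{t:opt}}
(i) Take $M=1$, $L=1+x^2/N$, and $j$ as in Lemma \ref{l:gap}. Let $T_A=F_j(Y_A/\sigma)$. By Theorem \ref{t:in} and Gaussian concentration, with probability at least $1-\alpha$,
\[
\sup_{X'}|T^\sharp(X')-f_j(\theta/\sigma)|\le K\sqrt L,
\]
where $K$ depends only on $\alpha$. Reject when $T^\sharp>f_j(0)+K\sqrt L$. Under the alternative, $\|\theta/\sigma\|^2\ge C\Psi_s(L)/4$. For large $C$, Lemma \ref{l:gap} then gives $f_j(\theta/\sigma)-f_j(0)\ge3K\sqrt L$.

(ii) Let $P_\pi$ be the law of $X$ when $\theta\sim\pi$. It suffices to couple $P_\pi$ and $P_0$ so that the samples differ in more than $k$ places with probability at most $3\sqrt\kappa$.

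Consider any set of observations whose values $v_i^{-2}$ sum to $J$. Let $H$ be the relative entropy of their law under $P_\pi$ with respect to their law under $P_0$. Convexity gives $H\le J\rho^2/2$. For independent $\theta,\theta'\sim\pi$, the chi-square bound and Hoeffding's comparison of hypergeometric and binomial laws give
\[
H\le\log\E e^{J\theta^\top\theta'}\le\frac{s^2}p\{\cosh(J\rho^2/s)-1\}.
\]
By convexity, $\cosh\{2\kappa\log(1+u)\}-1\le\kappa u^2$ for $u\ge0$. Using the first or the second bound according to which term of $\Psi_s(L)$ is larger, we obtain
\begin{equation}\label{KL}
J\rho^2\le\kappa\Psi_s(L)\quad\Longrightarrow\quad H\le\kappa L .
\end{equation}

Suppose first that the second term of the maximum is the larger. The whole sample has $H\le\kappa(1+k^2/n)$. If $k^2\le n$, Pinsker's inequality bounds the total variation distance by $\sqrt\kappa$. If $k^2>n$, Lemma \ref{l:mar}(i) gives a coupling with at most $\sqrt{nH/2}\le k\sqrt\kappa$ expected differences, and Markov's inequality applies.

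Now suppose $\rho^2\le\kappa\rho_s^2(x)$ with $x=k/\log_2(4k)$. Order the scales increasingly. For an integer $m\in[x,n]$ we have $N(v_m)\ge m$ and $\sum_{i\ge m}v_i^{-2}\le S(v_m)$. By \eqref{rho} and \eqref{KL}, the observations with $i\ge m$ have relative entropy at most $\kappa(1+x^2/m)$.

Put $m_l=2^l\lceil x\rceil$, and let $l^*$ be the first $l\ge0$ with $m_l\ge x^2$ or $m_l>n$. Then $l^*\le\log_2(4k)$. Apply Lemma \ref{l:mar}(i) in decreasing order of the index, treating the observations with $i\ge m_{l^*}$ as one factor. This block differs with probability at most $\sqrt\kappa$.

For $l<l^*$, the chain-rule terms with $m_l\le i<m_{l+1}$ sum to at most $2\kappa x^2/m_l$. By Cauchy--Schwarz, this group has at most $x\sqrt\kappa$ expected differences. All groups together thus have more than $k/2$ differences with probability at most $2\sqrt\kappa$. Fewer than $x\le k/2$ observations remain, which completes the proof. \qed

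\subsubsection{Proof of Theorem \ref{t:dense}}
The lower bound follows from Theorem \ref{t:opt}(ii) with $s=p$ and $\kappa=1/36$, because $\Psi_p(L)\ge(\sqrt{pL}+L)/2$.

For the upper bound, constants depend on $\alpha$, and the events below fail with total probability at most $\alpha$. Since $k\ge1$, a small $c$ makes $n$ large. Write $x_D=\sum_{i\in D}x_i$ and $[n]=\{1,\dots,n\}$.

Let $x$ be a null sample and $u=\bar x/\|\bar x\|$. Let $Z\sim N(0,\I_p)$ be independent of $x$, and put
\[
\delta=\|\theta+Z/\sqrt n\|-\|\bar x\|,\qquad y_i=x_i+\delta u .
\]
The residuals $x_i-\bar x$ are rotation invariant in law and independent of $\bar x$. So every rotation invariant statistic of $y$ has the same law as under $\theta$. By concentration of norms,
\[
\delta\ge\sqrt{p/n+\|\theta\|^2}-\sqrt{p/n}-O(n^{-1/2}).
\]
For large $C$ this exceeds any prescribed multiple of $\varepsilon+n^{-1/2}$.

We construct a rotation invariant statistic $T$ that changes by at most $2b$ when one observation is replaced, where $b$ is a constant, and that satisfies
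\begin{equation}\label{gain}
T(y)-T(x)\gtrsim n\min(\delta,1)
\end{equation}
with high probability. By the bounded differences inequality, $|T(x)-\E_0T|\le C_1\sqrt n$ with high probability. The test that rejects when $T(X')>\E_0T+C_1\sqrt n+2bk$ then has the required properties, for $C$ large and $c$ small.

\emph{Case $p\le c_0n$}, with $c_0$ chosen below. Let $\chi$ be the projection of $\R$ onto $[-b,b]$, and let
\[
T(x)=\max_{\|z\|=1}\sum_i\chi(z^\top x_i).
\]
Put $\bar\chi(t)=t-\chi(t)$. For $z\ne z'$ in the unit ball, the variable $\{\bar\chi(z^\top x_1)-\bar\chi(z'^\top x_1)\}/\|z-z'\|$ is symmetric. It is bounded in absolute value by that of a standard normal, and it vanishes outside an event of probability $4\Phi(-b)$. Its moment generating function is therefore at most $e^{\gamma_b\lambda^2}$ for $|\lambda|\le1$, where $\gamma_b\to0$ as $b\to\infty$.

Chaining along $2^{-j}$-nets of the sphere, which have size $e^{O(pj)}$, gives, with a universal constant,
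\[
\E\max_{\|z\|=1}\Big|\sum_i\bar\chi(z^\top x_i)\Big|\lesssim\sqrt{\gamma_bnp}+p .
\]
With high probability $\|x_{[n]}\|\gtrsim\sqrt{np}$. Choose $b\ge6$ large and $c_0$ small, so that the maximum is at most $\|x_{[n]}\|/4$ with high probability. A maximizer $z$ for $T(x)$ then satisfies $z^\top u\ge1/2$.

The data matrix has norm at most $3\sqrt n$ with high probability, so at least $n/2$ indices satisfy $|z^\top x_i|\le b-1$. Since $\chi$ is nondecreasing, using this $z$ in $T(y)$ proves \eqref{gain}.

\emph{Case $p>c_0n$.} Put $H_x(D)=\|x_D\|-\sqrt{p|D|}$ and
\[
G_x(B)=\max_{D\subset B}\{H_x(D)-b|B\setminus D|\},\qquad T(x)=\min_{B\subset[n]}\{G_x(B)+b(n-|B|)\}.
\]
For all data, $G_x(B\setminus\{i\})\le G_x(B)+b$. Restricting the minimum to sets without $i$ thus raises it by at most $2b$. The restricted minimum does not involve $x_i$, so $T$ has differences bounded by $2b$.

Use Gaussian concentration and a union bound over the $2^n$ subsets. There is $K\ge1$ such that, with high probability, $|H_x(D)|\le Kn$ and $H_y(D)\ge-Kn$ for all $D$. With high probability, also, the data matrix of $x$ has norm at most $K\sqrt p$, and $\|x_{[n]}\|\ge\sqrt{np}/2$. In particular $T(x)\le Kn$.

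Set $\gamma=1/(16K^2)$ and $b=(4K+2)/\gamma$, and let $B$ attain $T(y)$. If $n-|B|>\gamma n/2$, then $T(y)\ge-Kn+(2K+1)n\ge T(x)+n$.

Otherwise let $D$ attain $G_x(B)$. Comparison with $D=B$ gives $|B\setminus D|\le2Kn/b$, so $|D|\ge(1-\gamma)n$. It follows that
\[
u^\top x_D\ge\sqrt{np}/2-K\sqrt{\gamma np}=\sqrt{np}/4,\qquad\|x_D\|\le K\sqrt{np}.
\]
By the choice of $B$ and $D$ and the convexity of the norm,
\[
T(y)-T(x)\ge H_y(D)-H_x(D)\ge\delta|D|\,\frac{u^\top x_D}{\|x_D\|}\ge\frac{\delta n}{8K}.
\]
This proves \eqref{gain}. \qed

\end{document}
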